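# THE NUMBER OF C-STATIONARY POINTS OF IDENTIFIABLE INVERSE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the recovery of finitely many weights in the convex objective of a box-constrained Poisson control problem in dimension at most three. Local solutions of this bilevel problem are C-stationary, and we ask how many C-stationary points there are. Suppose that the integrands have locally Lipschitz second derivatives and that the measurement is Gaussian with injective covariance. We prove that the expected number of C-stationary points is finite in every compact set of weights satisfying a rank condition (identifiability). If the control constraints are penalized, such a bound holds uniformly for large penalty parameters. Counterexamples show that the rank condition cannot be dropped, that Hölder continuous second derivatives do not suffice, that weakly stationary points may be dense, and that all higher moments may be infinite.

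**KEYWORDS:** inverse optimal control, C-stationarity, generic finiteness, penalization

**MSC:** 49K20, 49N45, 90C31

## 1 INTRODUCTION

Necessary optimality conditions for inverse optimal control problems are by now available in several forms, see Harder, Wachsmuth, 2018; 2021 and Dempe et al., 2019. For problems with ordinary differential equations, Yu, Wang, 2026 also address local identifiability and stability under noise. The purpose of an optimality condition is to leave few candidates for a solution. To our knowledge, it has not been investigated how many candidates these conditions leave.

We work in the setting of Harder, Wachsmuth, 2018, abbreviated as HW. Given weights from the simplex $K:=\{\alpha\in\mathbb R^n\mid\alpha\ge0,\ \sum_i\alpha_i=1\}$ and convex integral functionals $f_i$, the lower-level problem reads

$$\min_{y\in H^1_0(\Omega),\,u\in L^2(\Omega)}\ \sum_{i=1}^n\alpha_if_i(y,u)+\frac{\alpha_0}2\|u\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad-\Delta y=u,\quad u_a\le u\le u_b.\tag{P($\alpha$)}$$

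Let $S(\alpha)$ be its optimal control and $G:=(-\Delta)^{-1}$. For a measurement $y_d\in L^2(\Omega)$, the inverse problem is

$$\min_{\alpha\in K}\ \psi(\alpha):=\tfrac12\|GS(\alpha)-y_d\|_{L^2(\Omega)}^2.\tag{IOP}$$

By HW, Theorem 4.8, its local minimizers are C-stationary. HW also observe that a parameter whose control is active almost everywhere is stationary for every $y_d$. Thus, any count requires that the inactive set carries information about $\alpha$. We express this by a rank condition, called identifiability (Definition 3.3).

Our main result is Theorem 4.5. Assume that the integrands have locally Lipschitz second derivatives and that $y_d$ is Gaussian with injective covariance. Then the expected number of C-stationary points in a compact set of identifiable parameters is finite. For the penalization of the control constraints used by HW, the expected number of stationary points in this set stays bounded as the penalty parameter tends to infinity. We assume neither strict complementarity nor any regularity of the active sets.

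In finite dimensions, C-stationary points are generically nondegenerate, see Jongen, Rückmann, Shikhman, 2009. Moreover, almost all linear perturbations of a semialgebraic function have finitely many critical points, see Drusvyatskiy, Ioffe, Lewis, 2016. Both arguments work with finitely many smooth pieces. In contrast, the kinks of $\psi$ can be dense, and a Baire-generic measurement from an open set can produce infinitely many local minimizers (Example 3.5).

The closest earlier work is Fu, Pokorný, Rataj, 2017. Building on Ewald, Larman, Rogers, 1970 and Pavlica, Zajíček, 2007, they bound the Minkowski content of the set of Clarke tangent planes of a difference of convex functions. This controls Clarke critical points under linear perturbations. However, C-stationary points need not be Clarke critical for $\psi$, and a change of $y_d$ perturbs $\psi$ by a nonsmooth function. We therefore need a single convex function which controls every linearization of $S$ permitted by the stationarity system.

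To construct this function, we adapt the proof of the implicit function theorem of Veselý, Zajíček, 1989 for delta-convex mappings. The related inverse function theorem is stable under finite-dimensional perturbations but fails in $\ell^1$, see Duda, 2001. For us, the compactness of $G$ replaces finite dimensionality.

In Section 2, we construct the convex function, with estimates independent of the penalty parameter. Section 3 discusses stationarity and identifiability and contains the counterexamples. The stationary points are counted in Section 4.

## 2 LOWER-LEVEL PROBLEM

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. For a function $f$ of the parameter, we set
$$\delta f:=f(\alpha+\beta)-f(\alpha),\qquad\delta^2f(\alpha;\beta):=f(\alpha+\beta)+f(\alpha-\beta)-2f(\alpha).$$
The following is assumed throughout, except in Example 3.8.

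**Assumption 2.1.**

1. We have $\alpha_0>0$, and $\Omega\subset\mathbb R^d$, $d\le3$, is open and bounded.
2. The bounds $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a<u_b$ a.e.
3. We have $f_i(y,u)=\int_\Omega\phi_i(x,y,u)\,dx$, where $\phi_i$ is measurable in $x$, and convex and $C^2$ in $(y,u)$. For every $M>0$, there are $C_M>0$, $\gamma_M\in L^1(\Omega)$ and $\mu_M\in L^{\hat p}(\Omega)$, with $\hat p\ge1$ and $\hat p>d/2$, such that
$$\begin{aligned}|\phi_i|\le\gamma_M+C_M|u|^2,\quad|D_y\phi_i|&\le\mu_M+C_M|u|^2&&\text{for }|y|\le M,\\ |D_u\phi_i|+|D^2_{(y,u)}\phi_i|&\le C_M&&\text{for }|y|,|u|\le M.\end{aligned}$$
4. For a.a. $x$, the Hessian $D^2_{(y,u)}\phi_i(x,\cdot,\cdot)$ is $C_M$-Lipschitz on $[-M,M]^2$.

Only item 4 is added to the assumptions of HW. They also allow unbounded $u_a,u_b$. By their Theorem 2.7, such bounds can be truncated without changing the optimal controls or the active sets.

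### 2.1 ESTIMATES INDEPENDENT OF THE PENALTY PARAMETER

Following HW, let $\pi(s)$ equal $0$ for $s\le0$, $2s^3-s^4$ for $0<s<1$, and $2s-1$ for $s\ge1$. For $k\in[1,\infty)$, we replace the control constraints in (P($\alpha$)) by the penalty term $k\int_\Omega\pi(u_a-u)+\pi(u-u_b)\,dx$ and denote the optimal control by $S_k(\alpha)$. We set $S_\infty:=S$. Constants $C$ never depend on $k$.

**Lemma 2.2.** The operator $G$ is bounded from $L^2(\Omega)$ and $L^{\hat p}(\Omega)$ to $L^\infty(\Omega)$, and from $L^1(\Omega)$ to $L^2(\Omega)$. It is compact on $L^\infty(\Omega)$.

*Proof.* The bounds follow from Stampacchia, 1960–1961, Théorème 1, and duality.

Let $|f|\le1$ and extend $y=Gf$ by zero. We test the equation with $\varphi\max(-1,\min(1,y/\varepsilon))$, where $0\le\varphi\in C_c^\infty(\mathbb R^d)$, and let $\varepsilon\searrow0$. This shows $-\Delta|y|\le1$ in $\mathbb R^d$. The mean value inequality gives $\|y\|_\infty\le Cr^{-d/2}\|y\|_2+r^2$ for all $r>0$. Since $G$ is compact on $L^2(\Omega)$, the claim follows by applying this estimate to differences. ∎

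For $u\in L^\infty(\Omega)$, we define
$$A_i(u):=GD_y\phi_i(\cdot,Gu,u)+D_u\phi_i(\cdot,Gu,u),\qquad A(\alpha,u):=\alpha_0u+\sum_{i=1}^n\alpha_iA_i(u).$$
The maps $A_i:L^\infty(\Omega)\to L^\infty(\Omega)$ are differentiable, and their derivatives are Lipschitz on bounded sets. By HW, Corollary 2.8, the control $u=S_k(\alpha)$ satisfies
$$A(\alpha,u)+\lambda=0.\tag{2.1}$$
Here, $\lambda=k\pi'(u-u_b)-k\pi'(u_a-u)$ if $k<\infty$. If $k=\infty$, then $\lambda$ belongs pointwise to the normal cone of $[u_a,u_b]$ at $u$.

**Lemma 2.3.** The maps $S_k:K\to L^\infty(\Omega)$ are bounded and Lipschitz, uniformly in $k\in[1,\infty]$. If $k_j\to\infty$ and $\alpha^j\to\alpha$, then $S_{k_j}(\alpha^j)\to S(\alpha)$ in $L^2(\Omega)$.

*Proof.* For the uniform bound and the convergence, see HW, Theorem 2.7 and Lemma 4.1.

Let $u=S_k(\alpha)$ and $u'=S_k(\alpha+\beta)$. We have $\delta\lambda\,\delta u\ge0$ a.e. Strong monotonicity of $A(\alpha,\cdot)$ and (2.1) yield
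$$\alpha_0\|\delta u\|_2^2\le(A(\alpha,u')-A(\alpha+\beta,u'),\delta u)\le C|\beta|\,\|\delta u\|_2.$$
By Lemma 2.2, $y=Gu$ and $p=G\sum_i\alpha_iD_y\phi_i(\cdot,y,u)$ are therefore uniformly Lipschitz into $L^\infty(\Omega)$. With $\phi:=\frac{\alpha_0}2u^2+\sum_i\alpha_i\phi_i$, we have pointwise
$$\alpha_0|\delta u|^2\le\big[D_u\phi(\cdot,y,u')-D_u\phi(\cdot,y,u)+\delta\lambda\big]\,\delta u.$$
By (2.1), the bracket is bounded by $|\delta p|+C|\delta y|+C|\beta|\le C|\beta|$. ∎

### 2.2 GENERALIZED DERIVATIVES OF THE SOLUTION OPERATORS

Fix $k$ and $\alpha$, and let $u=S_k(\alpha)$. We denote by $a,b,q$ the functions $D_{uu}\phi$, $D_{yu}\phi$, $D_{yy}\phi$, evaluated at $(\cdot,Gu,u)$. They are uniformly bounded and uniformly Lipschitz in $\alpha$ with values in $L^\infty(\Omega)$, and $a\ge\alpha_0$. The partial derivatives of $A$ at $(\alpha,u)$ are
$$A_\alpha\beta=\sum_i\beta_iA_i(u),\qquad A_u=a+L,\qquad L:=bG+Gb+GqG.$$
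The operator $A_u$ is self-adjoint on $L^2(\Omega)$, and convexity gives $(A_uh,h)\ge\alpha_0\|h\|_2^2$.

For measurable $\omega:\Omega\to[0,\infty]$, we write $(A_u+\omega)h=f$ if this equation holds a.e. on $\{\omega<\infty\}$ and $h=0$ a.e. on $\{\omega=\infty\}$.

**Lemma 2.4.** For $f\in L^2(\Omega)$, the equation $(A_u+\omega)h=f$ has a unique solution $h\in L^2(\Omega)$. The solution operator is self-adjoint, and
$$\|h\|_2\le\alpha_0^{-1}\|f\|_2,\qquad\|h\|_1\le C\|f\|_1$$
with $C$ independent of $\alpha$ and $\omega$.

*Proof.* All claims except the last estimate follow from the Lax–Milgram theorem in the Hilbert space $\{h\in L^2(\Omega)\mid\int_\Omega\omega h^2\,dx<\infty\}$. For $h_1:=f/(a+\omega)$, we have $|h_1|\le|f|/\alpha_0$ and $(A_u+\omega)(h-h_1)=-Lh_1$. Hence, Lemma 2.2 gives $\|h-h_1\|_2\le C\|f\|_1$. ∎

**Definition 2.5.** For $k<\infty$, we call only $\omega=k\pi''(u-u_b)+k\pi''(u_a-u)$ *admissible*. For $k=\infty$, a function $\omega$ is admissible if $\omega=0$ on $\{u_a<u<u_b\}$ and $\omega=\infty$ on $\{\lambda\ne0\}$. We set
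$$\mathcal H_k(\alpha):=\{-(A_u+\omega)^{-1}A_\alpha\mid\omega\text{ admissible}\}.$$

These operators from $\mathbb R^n$ to $L^2(\Omega)$ are uniformly bounded.

### 2.3 A CONVEX BOUND FOR THE LINEARIZATION ERROR

Since $S$ has kinks, its linearization error is not of order $|\beta|^2$. We will bound it by the second difference of a convex function. The first step is an estimate in which $S_k$ still appears on the right-hand side, but only through functionals close to a finite set.

**Lemma 2.6.** There are $\rho>0$, $k_1<\infty$, $C>0$ and $N\in\mathbb N$ with the following property. Let $k\in[k_1,\infty]$ and let $P\subset K$ be a polytope of diameter at most $\rho$. Then there are a $C$-Lipschitz function $\kappa:P\to\mathbb R$ and functions $\zeta_1,\dots,\zeta_N$ with $\|\zeta_i\|_\infty\le C$ such that, for all $\alpha\in P$ and $H\in\mathcal H_k(\alpha)$,
$$\|\delta S_k-H\beta\|_1\le\delta\kappa-(\zeta,\delta S_k)-\ell\cdot\beta\qquad\forall\beta\in P-\alpha.\tag{2.2}$$
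Here, $\zeta$ and $\ell$ depend on $(\alpha,H)$ and satisfy $\min_i\|\zeta-\zeta_i\|_\infty\le\frac12$ and $|\ell|\le C$.

*Proof.* Let $k_1$ exceed the uniform bound on $\|\lambda\|_\infty$. Since $\pi'(\frac12)=1$, the penalized controls violate the bounds by less than $\frac12$. In (2.1), we may thus replace $\pi'$ by the convex $C^1$ function $\gamma$ which equals $\pi'$ on $(-\infty,\frac12]$ and is affine on $[\frac12,\infty)$.

Let $\hat a,\hat b$ be the coefficients $a,b$ at a fixed point of $P$. For each $x$, we define
$$r(\tau):=\tau-\big(\mathrm{id}+k\gamma/\hat a(x)\big)^{-1}(\tau)\quad\text{if }k<\infty,\qquad r(\tau):=\max(\tau,0)\quad\text{if }k=\infty.$$
This function is convex and $1$-Lipschitz, and it vanishes for $\tau\le0$. For each parameter in $P$, we put
$$w:=u+\lambda/\hat a,\qquad\kappa_a:=r(u_a-w),\qquad\kappa_b:=r(w-u_b).$$
The relation between $u$ and $\lambda$ then gives $u=w+\kappa_a-\kappa_b$.

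Now fix $\alpha$ and $H$, with associated $\omega$, and set $\vartheta:=\hat a/(\hat a+\omega)$. The functions
$$s_a:=-(1-\vartheta)\chi_{\{u\le u_a\}},\qquad s_b:=(1-\vartheta)\chi_{\{u\ge u_b\}}$$
are pointwise subgradients of $\kappa_a$ and $\kappa_b$ with respect to $w$. Since $1+s_a-s_b=\vartheta$, we have
$$\delta u-\vartheta\,\delta w=(\delta\kappa_a-s_a\delta w)-(\delta\kappa_b-s_b\delta w).$$
Both brackets are nonnegative. With $s:=s_a+s_b$, this implies
$$|\delta u-\vartheta\,\delta w|\le\delta(\kappa_a+\kappa_b)-s\,\delta w.\tag{2.3}$$

Next, let $T:=I-\hat a^{-1}A_u$. By (2.1), Lemma 2.3 and Assumption 2.1.4,
$$\delta w=T\delta u-A_\alpha\beta/\hat a+O(|\beta|^2)\quad\text{in }L^\infty(\Omega).$$
Moreover, $(A_u+\omega)h=f$ is equivalent to $h=\vartheta(Th+f/\hat a)$. Consequently, the error $e:=\delta u-H\beta$ satisfies
$$e_0:=e-\vartheta Te=\delta u-\vartheta\,\delta w+O(|\beta|^2),\qquad(A_u+\omega)(e-e_0)=\hat aTe_0.$$
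Lemma 2.4 gives $\|e\|_1\le C_1\|e_0\|_1$, with $C_1$ independent of $P$. By integrating (2.3), we obtain
$$\|e\|_1\le C_1\Big[\delta\!\int_\Omega\kappa_a+\kappa_b\,dx-(T^*s,\delta u)+(s/\hat a,A_\alpha\beta)+C_2|\beta|^2\Big].$$
Since $|\beta|^2=\delta|\cdot|^2-2\alpha\cdot\beta$, this is (2.2) with a bounded vector $\ell$ and
$$\kappa:=C_1\int_\Omega\kappa_a+\kappa_b\,dx+C_1C_2|\cdot|^2,\qquad\zeta:=C_1(1-a/\hat a)s-C_1L(s/\hat a).$$

Finally, we have $|s|\le1$ and $\|a-\hat a\|_\infty+\|b-\hat b\|_\infty\le C\rho$. Hence, $\zeta$ lies within $L^\infty$-distance $C_3\rho$ of a function $\hat b\,Gv_1+Gv_2$ with $\|v_1\|_\infty,\|v_2\|_\infty\le C$. By Lemma 2.2, these functions have a $\frac14$-net whose cardinality is bounded independently of $k$ and $P$. We choose $\rho=1/(4C_3)$. ∎

The next lemma is a scalar version of the mixing lemma of Veselý, Zajíček, 1989. We include a proof because we need the Lipschitz bound.

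**Lemma 2.7.** Let $U\subset\mathbb R^n$ be convex and let $f:U\to\mathbb R$ be $\Lambda$-Lipschitz. Suppose that, at each point, $f$ equals one of the functions $g_i-h_i$, $i\le N$, where $g_i,h_i$ are convex and $\Lambda$-Lipschitz on $\mathbb R^n$. Then $f=g-h$ on $U$, where $g,h$ are convex and $C(N)\Lambda$-Lipschitz on $\mathbb R^n$.

*Proof.* After adding $\sum_ih_i$ to $f$, we may assume $h_i=0$. Set $h:=\sum_{i,j}\max(g_i,g_j)$ and fix $\alpha\in U$. For small $\beta$ with $\alpha\pm\beta\in U$, choose $i,j$ with $f(\alpha+\beta)=g_i(\alpha+\beta)$ and $f(\alpha-\beta)=g_j(\alpha-\beta)$. Continuity forces $g_i(\alpha)=g_j(\alpha)=f(\alpha)$. Therefore,
$$\delta^2(f+h)\ge\delta^2f+\delta^2\max(g_i,g_j)\ge\delta^2g_i+\delta^2g_j\ge0.$$
A continuous function with this local property is convex on every segment. Finally, $f+h$ has a convex extension to $\mathbb R^n$ with the same Lipschitz constant. ∎

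**Theorem 2.8.** Let $P$ be as in Lemma 2.6, let $\mathrm{pr}$ be the Euclidean projection onto $P$, and set $\hat S_k:=S_k\circ\mathrm{pr}$. There is $\Lambda>0$ such that, for every $k\in[k_1,\infty]$, there is $c:\mathbb R^n\to\mathbb R$ with the following properties.

1. The function $c-\frac12|\cdot|^2$ is convex and $\Lambda$-Lipschitz.
2. If $\alpha$ lies in the relative interior of a face $F$ of $P$ (possibly $F=P$), then
$$\|\hat S_k(\alpha+\beta)-\hat S_k(\alpha)-H\beta\|_1\le\delta^2c(\alpha;\beta)\tag{2.4}$$
for all $H\in\mathcal H_k(\alpha)$ and all $\beta$ parallel to $F$.

*Proof.* In this proof, a DC function is a difference of two convex functions on $\mathbb R^n$ whose Lipschitz constants are bounded independently of $k$.

Let $P_i$ be the set of all $\alpha\in P$ at which (2.2) holds for some $H$ with $\|\zeta-\zeta_i\|_\infty\le\frac12$. These sets cover $P$, and we discard the empty ones. Let $\alpha\in P_i$ and $\|v\|_\infty\le\frac12$. Then $\eta:=\zeta_i+v-\zeta$ satisfies $\|\eta\|_\infty\le1$, so the left-hand side of (2.2) is at least $(\eta,\delta S_k-H\beta)$. This gives
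$$\delta\kappa-(\zeta_i+v,\delta S_k)\ge\ell\cdot\beta-(\eta,H\beta).$$
Thus, $\kappa-(\zeta_i+v,S_k)$ has an affine minorant on $P$ which touches it at $\alpha$ and has bounded slope. The supremum $g_{i,v}$ of these minorants over $\alpha\in P_i$ is convex and uniformly Lipschitz, and
$$g_{i,v}=\kappa-(\zeta_i+v,S_k)\quad\text{on }P_i.$$
In particular, $(v,S_k)=g_{i,0}-g_{i,v}$ on $P_i$. By Lemma 2.7, $(v,S_k)$ is DC on $P$. By scaling, so are all $(\zeta_i,S_k)$. Since $\kappa=g_{i,0}+(\zeta_i,S_k)$ on $P_i$, the same lemma shows that $\kappa$ is DC on $P$.

We can now write $\kappa-(\zeta_i,S_k)=g_i-h_i$ on $P$ with convex, uniformly Lipschitz $g_i,h_i$. Set $c_0:=2\sum_ig_i$. For $\alpha\pm\beta\in P$ and $H\in\mathcal H_k(\alpha)$, let $e_\pm:=S_k(\alpha\pm\beta)-S_k(\alpha)\mp H\beta$. Adding (2.2) for $\pm\beta$ yields, for a suitable $i$,
$$\|e_+\|_1+\|e_-\|_1\le\delta^2(g_i-h_i)+\tfrac12\|\delta^2S_k\|_1.$$
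Since $\delta^2S_k=e_++e_-$, the last term can be absorbed, and
$$\|\delta^2S_k\|_1\le\|e_+\|_1+\|e_-\|_1\le\delta^2c_0.\tag{2.5}$$

It remains to remove the restriction $\alpha\pm\beta\in P$. The projection $\mathrm{pr}$ is piecewise affine. Lemma 2.7, applied to its components, provides a convex Lipschitz function $c_1$ with $|\delta^2\mathrm{pr}|\le\delta^2c_1$. Let $\Lambda_0$ be a common Lipschitz constant of $c_0$ and $S_k:P\to L^1(\Omega)$. The midpoint of the two points $\mathrm{pr}(\alpha\pm\beta)$ has distance $\frac12|\delta^2\mathrm{pr}|$ from $\mathrm{pr}(\alpha)$. Using (2.5) at this midpoint, we find
$$\|\delta^2\hat S_k\|_1\le\delta^2(c_0\circ\mathrm{pr}+2\Lambda_0c_1)\qquad\forall\alpha,\beta\in\mathbb R^n.\tag{2.6}$$
Hence, $c:=c_0\circ\mathrm{pr}+2\Lambda_0c_1+\frac12|\cdot|^2$ has the first property.

Let $\alpha,\beta,H$ be as in the second property and let $\|v\|_\infty\le1$. Put
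$$e(t):=(v,\hat S_k(\alpha+t\beta)-\hat S_k(\alpha)-tH\beta),\qquad\bar c(t):=c(\alpha+t\beta)-c(\alpha).$$
By (2.6), $\bar c-e$ is convex. For small $t>0$, we have $\alpha\pm t\beta\in F$, and (2.5) gives $e(t)\le\bar c(t)+\bar c(-t)$. Therefore,
$$\bar c(1)-e(1)\ge\frac{\bar c(t)-e(t)}t\ge-\frac{\bar c(-t)}t\ge-\bar c(-1).$$
Taking the supremum over $v$ proves (2.4). ∎

## 3 UPPER-LEVEL PROBLEM

We treat (IOP) together with its penalized versions, in which $S$ is replaced by $S_k$.

### 3.1 STATIONARITY AND IDENTIFIABILITY

Let $u=S_k(\alpha)$, $y=Gu$ and $g:=G(y-y_d)$. Eliminating the two multipliers which are determined by Poisson equations from the systems in HW, Definition 3.3 and Theorem 3.2, we obtain the following.

**Definition 3.1.** Let $k=\infty$. A point $\alpha\in K$ is *weakly stationary* if there are $\nu,z\in L^2(\Omega)$ with
$$A_u\nu-g=z,\qquad A_\alpha^*\nu\in\mathcal N_K(\alpha),\tag{3.1}$$
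such that $\nu=0$ on $\{\lambda\ne0\}$ and $z=0$ on $\{u_a<u<u_b\}$. Here, $\mathcal N_K$ is the normal cone. The point is *C-stationary* if, in addition, $\nu z\le0$ a.e.

For $k<\infty$, we call $\alpha$ *$k$-stationary* if (3.1) holds with $z=-\omega\nu$ for the admissible $\omega$. By $\infty$-stationarity we mean C-stationarity.

**Lemma 3.2.** If $\alpha$ is $k$-stationary, there is $H\in\mathcal H_k(\alpha)$ with $(y-y_d,GH\beta)\ge0$ for all $\beta\in K-\alpha$.

*Proof.* For $k=\infty$, set $\omega:=-z/\nu$ where $\nu\ne0$. Where $\nu=0$, set $\omega:=0$ on the inactive set and $\omega:=\infty$ elsewhere. Since $\nu z\le0$, this function is admissible. Thus, $(A_u+\omega)\nu=g$ holds with an admissible $\omega$, for finite and infinite $k$. By self-adjointness, $(g,H\beta)=-(\nu,A_\alpha\beta)\ge0$. ∎

**Definition 3.3.** A parameter $\alpha\in K$ is *identifiable* if $\beta=0$ is the only vector with $\sum_i\beta_i=0$ and
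$$\sum_{i=1}^n\beta_iA_i(S(\alpha))=0\quad\text{a.e. on }\{u_a<S(\alpha)<u_b\}.$$

This means that $\alpha$ can be read off from (2.1) on the inactive set. The condition does not involve $y_d$.

**Example 3.4.** Let $f_i(y,u)=\frac12\|y-y_i\|_2^2$ and let $u_a<0<u_b$ be constants. Suppose that no combination $\sum_i\beta_iy_i$ with $\beta\neq0$ and $\sum_i\beta_i=0$ vanishes on a set of positive measure. Then every $\alpha\in K$ is identifiable.

*Proof.* The inactive set contains $\{|p|<\varepsilon\}$ for small $\varepsilon$, where $p\in H_0^1(\Omega)$ is the adjoint state. This set has positive measure, since otherwise $\min(|p|,\varepsilon)$ would be a nonzero constant in $H^1_0(\Omega)$. If $A_\alpha\beta=-G\sum_i\beta_iy_i\in H^2_{\rm loc}(\Omega)$ vanishes on this set, then so does its Laplacian. Hence, $\beta=0$. ∎

### 3.2 COUNTEREXAMPLES TO FINITENESS

We now examine the limits of a finiteness result. Let $\Omega=(0,1)$, $n=2$, $\alpha_0=1$, $\phi_1=0$, $\phi_2=-u$ and $\alpha=(1-t,t)$. Where nothing else is specified, $u_a=-1$ and $u_b=2$.

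Then $S(t)$ is the pointwise projection of $t$ onto $[u_a,u_b]$, and $t$ is identifiable if and only if $\{u_a<t<u_b\}$ has positive measure. If $\{u_a=t\}\cup\{u_b=t\}$ is a null set, then
$$\psi'(t)=\int_{\{u_a<t<u_b\}}g(t)\,dx,\qquad g(t):=G(GS(t)-y_d).\tag{3.2}$$
We will use that $Gy_d$ can be any function in $C_c^\infty(\Omega)$. Also, if $t_1<t_2$ and $\psi'(t_1)<0<\psi'(t_2)$, then $(t_1,t_2)$ contains a local minimizer.

This class already separates C-stationarity from Clarke criticality. If $u_b=\frac12$ on one half of $\Omega$ and $u_a=\frac12$ on the other, then $t=\frac12$ is C-stationary with $\nu=0$. However, both one-sided derivatives of $\psi$ are positive there whenever $g(\frac12)>0$.

Our first example shows that the sign condition $\nu z\le0$ matters, and that "almost every" cannot be replaced by "Baire-generic".

**Example 3.5.** Let $(r_j)$ enumerate $\mathbb Q\cap(0,1)$. Partition $(\frac12,\frac34)$ into sets $\Omega_j$ of positive measure and let $u_a=r_j$ on $\Omega_j$. Then all parameters are identifiable, and every $r_j$ is weakly stationary for every $y_d$. Moreover, (IOP) has infinitely many local minimizers for all $y_d$ in a residual subset of a nonempty open set.

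*Proof.* The interval $(0,\frac12)$ is always inactive. At $t=r_j$, take $\nu=g$ on the inactive set, $\nu=0$ on $\{\lambda\ne0\}$, and $\nu$ constant on $\Omega_j$ such that $\int_\Omega\nu\,dx=0$. This gives weak stationarity.

Let $O$ be the nonempty open set of all $y_d$ with $g(t)<0$ on $[\frac12,\frac34]$ for all $t\in[0,1]$. For $y_d\in O$, denote the integral in (3.2) by $D(t)$. It is left-continuous, continuous at irrational points, and jumps strictly downward at every $r_j$. By adding to $Gy_d$ a multiple of a fixed bump function supported in $(0,\frac12)$, we can shift $D$ by any constant without leaving $O$.

Let $O_N\subset O$ be the open set of measurements for which there are irrational $t_1<\dots<t_{2N}$ with $(-1)^lD(t_l)>0$. The pure jump function $t\mapsto\operatorname{meas}\{u_a<t\}$ has derivative zero a.e., so $D'(t)=\|G\chi_{\{u_a<t\}}\|_2^2>0$ a.e. A shift therefore shows $O_1\neq\emptyset$.

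Given $y_d\in O_N$, let $t_0:=\inf\{t>t_1\mid D(t)\ge0\}\in(t_1,t_2)$. Since $D$ has no upward jumps, $D(t_0)=0$. For rational $r$ slightly below $t_0$, both $D(r)$ and $D(r+)$ are small. A small shift achieves $D(r)>0>D(r+)$ and preserves the signs at all $t_l$. Thus, $O_{N+1}$ is dense in $O_N$, and $\bigcap_NO_N$ is residual in $O_1$. ∎

In the sequel, a Gaussian random variable in $L^2(\Omega)$ is called *nondegenerate* if its covariance operator is injective. It then hits every nonempty open set with positive probability.

**Example 3.6.** There are bounds $u_a,u_b$ for which all parameters are identifiable, but the number of local minimizers has infinite $p$-th moment for every $p>1$ and every nondegenerate Gaussian $y_d$.

*Proof.* For $l\ge1$ and $1\le j\le2^l$, choose disjoint sets $\Omega_{l,j}\subset(\frac12,\frac34)$ of measure $m_l:=2^{-l-3}l^{-2}$. Further, choose disjoint compact intervals $I_{l,j}\subset\frac12+(4^{-l-1},4^{-l})$ of positive length. Let $[u_a,u_b]=I_{l,j}$ on $\Omega_{l,j}$. The remaining set $\Omega_0$ is always inactive.

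Let $Z:=\int_{\Omega_0}g(\frac12)\,dx$, and let $O$ be the open set of all $y_d$ with $g(\frac12)<-1$ on $[\frac12,\frac34]$. Consider the event that $y_d\in O$ and $m_l/3<Z<2m_l/3$. The function $g$ is Lipschitz in $t$, uniformly in $y_d$, and $4^{-l}=o(m_l)$. For large $l$, (3.2) thus shows that $\psi'<0$ inside each $I_{l,j}$ and $\psi'>0$ immediately to its right. This gives $2^l$ local minimizers.

We write $y_d=Y+Zv$, where $v$ is deterministic and $Y$ is independent of $Z$. The support of $Y$ is the hyperplane $\{Z=0\}$, which meets $O$. Hence, for large $l$, the event has probability at least $m_l/C$. Finally, $2^{lp}m_l\to\infty$. ∎

The next two examples concern the hypotheses of the main theorem.

**Example 3.7.** There are bounds $u_a,u_b$ for which $S$ is injective and every $t>0$ is identifiable, but (IOP) has infinitely many strict local minimizers for all $y_d$ in a nonempty open set.

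*Proof.* For $j\ge2$, choose disjoint sets $\Omega_j$ of measure $4^{-j}$, contained in $[\frac18,\frac38]$ for even $j$ and in $[\frac58,\frac78]$ for odd $j$. Let $u_a=1/j$ on $\Omega_j$ and $u_a=1$ elsewhere. The inactive set has positive measure for all $t>0$, which gives the first two claims.

Consider all $y_d$ with $1<g(0)<2$ on $[\frac18,\frac38]$ and $-2<g(0)<-1$ on $[\frac58,\frac78]$. For large $j$ and $t\in(\frac1j,\frac1{j-1})$, we obtain
$$(-1)^j\psi'(t)\ge4^{-j}-2\sum_{i>j}4^{-i}>0.$$
Thus, $1/j$ is a strict local minimizer for all large even $j$. ∎

**Example 3.8.** Replace Lipschitz continuity in Assumption 2.1.4 by Hölder continuity with any exponent less than one. Then there is an instance in which all parameters are identifiable and no constraint is active, but (IOP) has infinitely many local minimizers for all $y_d$ in a nonempty open set.

*Proof.* Let $W(t):=\sum_{j\ge0}(6/B)^j\cos(B^jt)$ with a large odd integer $B$. Then $|W|\le2$, and $W$ has the required Hölder exponent. By Weierstrass, 1895, for every $t_0$ there are $t_j'\to t_0$ from the left and $t_j''\to t_0$ from the right with the following property. The two difference quotients of $W$ at $t_0$ have opposite signs, and their moduli tend to infinity.

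Set $w(t):=\frac15\int_0^t(3+W)\,ds$, so that $\frac15\le w'\le1$. For $x>\frac12$, we redefine $\phi_1(x,u):=\int_0^u(w^{-1}(s)-s)\,ds$. This function is convex, and its second derivative is bounded and has the Hölder exponent of $W$. Now $S(t)=t$ on $(0,\frac12)$ and $S(t)=w(t)$ on $(\frac12,1)$. Hence, $\psi'=g_1+g_2w'$, where $g_1(t),g_2(t)$ are the integrals of $g(t)$ over the two halves of $\Omega$. Both are Lipschitz.

Consider the open set of all $y_d$ with $g_2<0$ on $[0,1]$ and $\psi'(0)<0<\psi'(1)$. It is nonempty. Indeed, for $W(1)<W_0<W(0)$ and large $R$, we can arrange $g_2=-5R+O(1)$ and $\psi'=R(W_0-W)+O(1)$.

For such $y_d$, the function $\psi$ has an interior global minimizer $t_0$, and
$$\psi'(t)=\tfrac15g_2(t_0)\,(W(t)-W(t_0))+O(|t-t_0|).$$
Therefore, $\psi'(t_j')$ and $\psi'(t_j'')$ have the same nonzero sign for large $j$. Since $t_0$ is a minimizer, $\psi'$ takes both signs arbitrarily close to $t_0$ on at least one side. ∎

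## 4 FINITENESS OF THE SET OF C-STATIONARY POINTS

We will cover the parameter set by small convex cells on which the function $c$ from Theorem 2.8 is almost affine. The probability that a cell contains a stationary point will be controlled by the volume of its polar, and these volumes have a bounded sum.

The cells are Macbeath regions, as used by Ewald, Larman, Rogers, 1970 and Fu, Pokorný, Rataj, 2017. Packing arguments on the polar side appear in Arya et al., 2019. We write $|M|$ for the volume and $M^\circ$ for the polar of a set $M\subset\mathbb R^m$.

**Lemma 4.1.** Let $c-\frac12|\cdot|^2$ be convex and $\Lambda$-Lipschitz on $\mathbb R^m$, let $X$ be a subset of the closed unit ball, and let $\varepsilon\in(0,1]$. Define
$$M(\alpha):=\{\beta\in\mathbb R^m\mid\delta^2c(\alpha;\beta)\le\varepsilon\}.$$
Then $M(\alpha)$ is a symmetric convex body contained in the ball of radius $\sqrt\varepsilon$, and
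$$\delta^2c(\alpha';\beta)\le2\varepsilon\qquad\forall\alpha'\in\alpha+\tfrac12M(\alpha),\ \beta\in\tfrac12M(\alpha).\tag{4.1}$$
Moreover, there are finitely many $\alpha^i\in X$ such that, with $M_i:=M(\alpha^i)$,
$$X\subset\bigcup_i\big(\alpha^i+\tfrac12M_i\big),\qquad\sum_i|\varepsilon M_i^\circ|\le C(m,\Lambda).$$

*Proof.* The function $\delta^2c(\alpha;\cdot)$ is convex and even, and $|\beta|^2\le\delta^2c\le2\Lambda|\beta|+|\beta|^2$. This gives the first claim. After subtracting a supporting affine function at $\alpha$, we have $0\le c\le\varepsilon$ on $\alpha+M(\alpha)$, which proves (4.1).

By (4.1) and convexity, $\frac14M(\alpha)\subset M(\alpha')$ for $\alpha'\in\alpha+\frac12M(\alpha)$. If $\alpha'\in\alpha+\frac18M(\alpha)$, then $\alpha\in\alpha'+\frac12M(\alpha')$, and we obtain
$$\tfrac14M(\alpha)\subset M(\alpha')\subset4M(\alpha).\tag{4.2}$$
Choose a maximal family of points $\alpha^i\in X$ for which the sets $\alpha^i+\frac1{34}M_i$ are disjoint. It is finite, since each $M_i$ contains a ball of radius $\varepsilon/(2\Lambda+1)$. For $\alpha\in X$, the set $\alpha+\frac1{34}M(\alpha)$ meets some $\alpha^i+\frac1{34}M_i$. Then (4.2) gives $M(\alpha)\subset16M_i$, and hence $\alpha\in\alpha^i+\frac12M_i$.

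For the volume bound, we use the $\varepsilon$-subdifferential
$$\partial_\varepsilon c(\alpha):=\{\xi\mid c(\alpha+\beta)\ge c(\alpha)+\xi\cdot\beta-\varepsilon\ \ \forall\beta\}.$$
For $\alpha\in X$, it lies in the ball of radius $\Lambda+3$, and it has interior points by strong convexity. Its support function is $\beta\mapsto\inf_{t>0}(c(\alpha+t\beta)-c(\alpha)+\varepsilon)/t$, see Rockafellar, 1970, Section 23. By John's theorem, there are points $\xi_i$ and centered ellipsoids $E_i$ with
$$\xi_i+E_i\subset\partial_\varepsilon c(\alpha^i)\subset\xi_i+mE_i.$$
For $\beta\in\varepsilon E_i^\circ$, the values of the support function at $\pm\beta$ add up to at most $2m\varepsilon$. Thus, there are $s,t>0$ with
$$\frac{c(\alpha^i+t\beta)-c(\alpha^i)}t+\frac{c(\alpha^i-s\beta)-c(\alpha^i)}s+\frac\varepsilon t+\frac\varepsilon s<3m\varepsilon.$$
The first two terms have a nonnegative sum, so $s,t>1/(3m)$. Monotonicity of difference quotients now yields $\delta^2c(\alpha^i;\beta/(3m))\le\varepsilon$. Hence,
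$$\varepsilon E_i^\circ\subset3mM_i,\qquad\text{or equivalently,}\qquad\varepsilon M_i^\circ\subset3mE_i.\tag{4.3}$$

It suffices to show that the sets $\xi_i+\frac12E_i$ have bounded overlap, since they lie in a fixed ball. Suppose that $\xi$ belongs to these sets for all $i$ in an index set $\mathcal J$. Subtracting an affine function with slope $\xi$ from $c$, we may assume $\xi=0$ and $\min c=0$.

For $j\in\mathcal J$, we then have $c(\alpha^j)\le\varepsilon$, and thus $c\le3\varepsilon$ on $\alpha^j+M_j$. For $i\in\mathcal J$ and $\eta\in E_i$, we have $\frac12\eta\in\partial_\varepsilon c(\alpha^i)$. Consequently,
$$\tfrac12\eta\cdot(\alpha-\alpha^i)\le c(\alpha)+\varepsilon\le4\varepsilon\qquad\forall\alpha\in\alpha^j+M_j.$$
By (4.3), this implies $\alpha^j+M_j\subset\alpha^i+24mM_i$. We choose $i\in\mathcal J$ with minimal $|M_i|$ and compare the volumes of the disjoint sets $\alpha^j+\frac1{34}M_j$. This gives $\#\mathcal J\le(816m)^m$. ∎

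The next lemma is the only place in the proof where identifiability is used.

**Lemma 4.2.** Let $K_0\subset K$ be a compact set of identifiable parameters, and let $Q$ be an injective covariance operator on $L^2(\Omega)$. Then there are $k_0\in[k_1,\infty)$ and $\sigma>0$ such that
$$(QGH\beta,GH\beta)\ge\sigma^2|\beta|^2$$
for all $k\in[k_0,\infty]$, $\alpha\in K_0$, $H\in\mathcal H_k(\alpha)$ and $\beta$ with $\sum_i\beta_i=0$.

*Proof.* Otherwise, there are $k_j\in[j,\infty]$, $\alpha^j\to\alpha$ in $K_0$, unit vectors $\beta^j\to\beta$ with zero sum, and $H_j\in\mathcal H_{k_j}(\alpha^j)$ such that $h_j:=H_j\beta^j$ satisfies $(QGh_j,Gh_j)\to0$. The sequence $(h_j)$ is bounded in $L^2(\Omega)$ and $Q^{1/2}G$ is injective, so $h_j\rightharpoonup0$.

By Lemma 2.3, we may assume $u_j:=S_{k_j}(\alpha^j)\to S(\alpha)$ in $L^2(\Omega)$ and a.e. By dominated convergence, the associated operators $A^j_u$ and $A_\alpha^j$ converge strongly. Since $A_u^j$ is self-adjoint, $A_u^jh_j\rightharpoonup0$.

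On $\Omega_l:=\bigcap_{j\ge l}\{u_a<u_j<u_b\}$, we have $\omega_j=0$ and hence $A_u^jh_j=-A_\alpha^j\beta^j$ for $j\ge l$. Thus, $A_\alpha\beta=0$ on $\Omega_l$. The sets $\Omega_l$ cover the inactive set of $S(\alpha)$ up to a null set, which contradicts identifiability. ∎

**Lemma 4.3.** Let $y_d$ be Gaussian with covariance $Q$, and let $J:\mathbb R^m\to L^2(\Omega)$ be linear with $J^*QJ\ge\sigma^2I$. Then, for every $\xi\in\mathbb R^m$ and every symmetric convex body $R$,
$$\mathbb P\big(J^*y_d\in\xi+(1+\|y_d\|_2)R\big)\le C|R|,$$
where $C$ depends only on $m$, $\sigma$ and the law of $y_d$.

*Proof.* Let $\Sigma:=J^*QJ$. The vector $Z:=\Sigma^{-1/2}J^*(y_d-\mathbb Ey_d)$ is standard Gaussian and independent of $Y:=y_d-QJ\Sigma^{-1/2}Z$. Moreover, $\|QJ\Sigma^{-1/2}\|\le\|Q\|^{1/2}$.

We condition on $Y$. If $j-1\le|Z|<j$, then $1+\|y_d\|_2\le Cj(1+\|Y\|_2)$. On this shell, the event confines $Z$ to a set of volume at most $\sigma^{-m}(Cj)^m(1+\|Y\|_2)^m|R|$, and the density of $Z$ is at most $e^{-(j-1)^2/2}$. We sum over $j$ and take the expectation. The claim follows because $\|Y\|_2\le\|y_d\|_2+C|Z|$ and Gaussian variables have finite moments. ∎

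We now combine the covering with Theorem 2.8. Fix $k\in[k_1,\infty]$, a polytope $P$ as in Lemma 2.6, a face $F$ of dimension $m\ge1$, and a subset $X$ of its relative interior. We identify the affine hull of $F$ isometrically with $\mathbb R^m$, taking its point of minimal norm as the origin. Lemma 4.1 applies to the restriction of $c$ and yields cells $\alpha^i+\frac12M_i$. For each cell, we fix some $H_i\in\mathcal H_k(\alpha^i)$. None of these choices depends on $y_d$.

**Lemma 4.4.** For all $\alpha\in X\cap(\alpha^i+\frac12M_i)$, $H\in\mathcal H_k(\alpha)$ and $\beta\in M_i$, we have
$$\big|(GS_k(\alpha)-y_d,GH\beta)-(GS_k(\alpha^i)-y_d,GH_i\beta)\big|\le C\varepsilon(1+\|y_d\|_2).$$

*Proof.* First, let $\beta\in\frac12M_i$. By (2.4) and (4.1),
$$\begin{aligned}\|\hat S_k(\alpha+\beta)-\hat S_k(\alpha)-H\beta\|_1&\le2\varepsilon,\\ \|\hat S_k(\alpha+\beta)-\hat S_k(\alpha^i)-H_i(\alpha+\beta-\alpha^i)\|_1&\le\varepsilon,\\ \|\hat S_k(\alpha)-\hat S_k(\alpha^i)-H_i(\alpha-\alpha^i)\|_1&\le\varepsilon.\end{aligned}$$
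Hence, $\|(H-H_i)\beta\|_1\le8\varepsilon$ for all $\beta\in M_i$. The difference in the claim equals
$$(GS_k(\alpha)-y_d,G(H-H_i)\beta)+(GS_k(\alpha)-GS_k(\alpha^i),GH_i\beta).$$
For the first term, we use that $G:L^1(\Omega)\to L^2(\Omega)$ is bounded. The second term is bounded by $C|\alpha-\alpha^i|\,|\beta|\le C\varepsilon$. ∎

We can now prove our main result. The proof provides measurable majorants, so expectations and integrals of counting functions may be read as outer ones.

**Theorem 4.5.** Let Assumption 2.1 hold and let $K_0\subset K$ be a compact set of identifiable parameters. Let $y_d$ be a Gaussian random variable in $L^2(\Omega)$ with arbitrary mean and injective covariance. Then there is $k_0<\infty$ such that
$$\sup_{k\in[k_0,\infty]}\mathbb E\,\#\{\alpha\in K_0\mid\alpha\text{ is $k$-stationary}\}<\infty.$$
In particular, if all parameters are identifiable, then (IOP) almost surely has only finitely many C-stationary points, and hence only finitely many local minimizers.

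*Proof.* Take $k_0$ from Lemma 4.2 and cover $K$ by finitely many polytopes $P\subset K$ of diameter at most $\rho$. Every point of $K$ is a vertex of one of them or lies in the relative interior of a face $F$ of positive dimension. It therefore suffices to count the points in $X:=K_0\cap\operatorname{ri}F$ for one such face.

Suppose that the $i$-th cell contains a $k$-stationary point $\alpha\in X$. By Lemma 3.2, there is $H\in\mathcal H_k(\alpha)$ with $(GS_k(\alpha)-y_d,GH\beta)=0$ for all $\beta$ parallel to $F$. Let $J_i$ be the restriction of $GH_i$ to these directions. Lemma 4.4 shows that
$$J_i^*y_d\in J_i^*GS_k(\alpha^i)+(1+\|y_d\|_2)\,C\varepsilon M_i^\circ.\tag{4.4}$$
Let $N_\varepsilon(y_d)$ be the number of indices $i$ for which (4.4) holds. This function is measurable, and Lemmas 4.1 to 4.3 give
$$\mathbb EN_\varepsilon\le C\sum_i|\varepsilon M_i^\circ|\le C,$$
independently of $\varepsilon$ and $k$.

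The cells cover $X$ and have diameter at most $\sqrt\varepsilon$. Thus, any finite collection of distinct $k$-stationary points in $X$ occupies distinct cells once $\varepsilon$ is small. The number of these points is therefore at most $\liminf_{j\to\infty}N_{1/j}(y_d)$, and Fatou's lemma concludes the proof. ∎

HW add a proximal term to the upper-level objective in their penalized problems. If the center of this term is perturbed, identifiability is not needed.

**Corollary 4.6.** Let Assumption 2.1 hold and fix $y_d\in L^2(\Omega)$. Add $\frac12|\alpha-\alpha_d|^2$ to the upper-level objective, so that the inclusion in (3.1) becomes $\alpha_d-\alpha+A_\alpha^*\nu\in\mathcal N_K(\alpha)$. Then, for every ball $B\subset\mathbb R^n$,
$$\sup_{k\in[k_1,\infty]}\int_B\#\{\alpha\in K\mid\alpha\text{ is $k$-stationary}\}\,d\alpha_d<\infty.$$

*Proof.* We repeat the argument with $X=\operatorname{ri}F$. Stationarity now gives $(GS_k(\alpha)-y_d,GH\beta)=(\alpha_d-\alpha)\cdot\beta$ for $\beta$ parallel to $F$. If $\alpha$ lies in the $i$-th cell, then $|(\alpha-\alpha^i)\cdot\beta|\le\varepsilon$ for $\beta\in M_i$. By Lemma 4.4, the component of $\alpha_d$ parallel to $F$ thus lies in a fixed translate of $C\varepsilon M_i^\circ$. The set of such $\alpha_d\in B$ has measure at most $C|\varepsilon M_i^\circ|$, and we conclude as before. ∎

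By Example 3.6, the first moment in Theorem 4.5 cannot be replaced by any higher one. Our constants are obtained by compactness and are not explicit. We leave open how fast the expected number of C-stationary points can grow as $\alpha_0\searrow0$.

## REFERENCES

- Arya, R.; Arya, S.; da Fonseca, G. D.; Mount, D. M. (2019). *Optimal bound on the combinatorial complexity of approximating polytopes*. arXiv: 1910.14459.
- Dempe, S.; Harder, F.; Mehlitz, P.; Wachsmuth, G. (2019). "Solving inverse optimal control problems via value functions to global optimality". *Journal of Global Optimization* 74, pp. 297–325.
- Drusvyatskiy, D.; Ioffe, A. D.; Lewis, A. S. (2016). "Generic minimizing behavior in semialgebraic optimization". *SIAM Journal on Optimization* 26, pp. 513–534.
- Duda, J. (2001). "On inverses of δ-convex mappings". *Commentationes Mathematicae Universitatis Carolinae* 42, pp. 281–297.
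- Ewald, G.; Larman, D. G.; Rogers, C. A. (1970). "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space". *Mathematika* 17, pp. 1–20.
- Fu, J. H. G.; Pokorný, D.; Rataj, J. (2017). "Kinematic formulas for sets defined by differences of convex functions". *Advances in Mathematics* 311. arXiv: 1505.03388.
- Harder, F.; Wachsmuth, G. (2018). *Optimality conditions for a class of inverse optimal control problems with partial differential equations*. Preprint SPP1962-048.
- Harder, F.; Wachsmuth, G. (2021). *M-stationarity for a class of MPCCs in Lebesgue spaces*. arXiv: 2110.11693.
- Jongen, H. Th.; Rückmann, J.-J.; Shikhman, V. (2009). "MPCC: critical point theory". *SIAM Journal on Optimization* 20, pp. 473–484.
- Pavlica, D.; Zajíček, L. (2007). "On the directions of segments and r-dimensional balls on a convex surface". *Journal of Convex Analysis* 14, pp. 149–167.
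- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Stampacchia, G. (1960–1961). "Équations elliptiques à données discontinues". *Séminaire Schwartz* 5, pp. 1–16.
- Veselý, L.; Zajíček, L. (1989). "Delta-convex mappings between Banach spaces and applications". *Dissertationes Mathematicae* 289.
- Weierstrass, K. (1895). "Über continuirliche Functionen eines reellen Arguments, die für keinen Werth des letzteren einen bestimmten Differentialquotienten besitzen". *Mathematische Werke* II, pp. 71–74.
- Yu, J.; Wang, L. S. (2026). *Inverse optimal control with convex features and box constraints*. arXiv: 2610.00033.
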